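# Row normalization and source collapse in Bayesian independent component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** In independent component analysis (ICA), the scales of the rows of the mixing matrix are not identified, and fixing them is usually regarded as a convention. We show that in Bayesian block ICA, with Dirichlet mixture priors and inverse Wishart kernel covariances, this choice decides whether the sources are recovered. With rows of unit length, the posterior probability of the true independence structure tends to zero as soon as two sources differ in smoothness. Generically, several rows then converge to the direction of the roughest source, and we determine how many. With unnormalized normal entries, the posterior contracts polynomially faster, and it recovers independent sources of smoothness at least one. For a family of priors containing both cases, we find the exact contraction exponent and the threshold between recovery and failure. Normal entries and a Student base measure give the minimax exponent for blocks of every size.

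**Keywords and phrases:** Dirichlet mixture prior, independent component analysis, model selection, parameter expansion, posterior contraction rate, posterior inconsistency.

## 1. Introduction

In independent component analysis (ICA), one observes $n$ independent copies of a random vector $X\in\mathbb R^d$ and looks for a matrix $A$ such that the coordinates of
$$S=AX \tag{1}$$
are independent. These coordinates are the sources. Following Shen, Ning and Yuan (2016), we call $A$ the mixing matrix. Block ICA requires independence only between groups of coordinates (Cardoso, 1998; Theis, 2004). Multiplying a row of $A$ by a constant gives another solution (Comon, 1994). Frequentist treatments therefore fix the scales by a convention or work up to scale (Samarov and Tsybakov, 2004; Chen and Bickel, 2006; Samworth and Yuan, 2012).

Shen, Ning and Yuan (2016) put priors on the block structure, the mixing matrix and the source densities. They offer two priors for $A$, one with independent entries and one with rows rescaled to unit length, and obtain the same upper bound on the contraction rate for both. For Dirichlet mixtures with an inverse Wishart kernel covariance, the bound for a scalar source of smoothness $\alpha$ is $n^{-\alpha/(2\alpha+2)}$, up to logarithms. It is inherited from Shen, Tokdar and Ghosal (2013) and falls short of the minimax rate $n^{-\alpha/(2\alpha+1)}$. The known remedy is a different prior on the kernel variance (Kruijer, Rousseau and van der Vaart, 2010). Whether the posterior finds the block structure was left open.

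In this paper we ask whether normalizing the rows matters. It changes both the rate and the limit of the posterior. Suppose, for example, that there are two independent sources, one uniform and one Laplace.

- With unit rows, the Hellinger error is $n^{-1/6+o(1)}$. The posterior puts the sources in one block, and both rows of $A$ converge to the direction of the uniform source.
- With normal entries and a normal base measure, the error is $n^{-1/5+o(1)}$ and both sources are recovered.
- With normal entries and a Student base measure, the error is $n^{-1/4+o(1)}$ and both sources are recovered.

Several lines of earlier work are related. Gelman (2006) uses redundant multiplicative parameters to create new priors in parametric models. Here the redundant parameter is already part of the model, and it changes the exponent of the rate. Joint and product Dirichlet mixtures along known axes are compared by Kao, Reich and Bondell (2015) and Filippi, Holmes and Nieto-Barajas (2016). General results on nonparametric model selection (Ghosal, Lember and van der Vaart, 2008) need upper bounds on prior mass, which are scarce for Dirichlet mixtures; see Tokdar and Martin (2021) and, for a finite mixture null, Hairault, Robert and Rousseau (2022). Miller and Harrison (2013) prove inconsistency for the number of mixture components, whereas the inconsistency found here concerns the sources themselves. We know of no earlier result in which the normalization of $A$ affects consistency or rates.

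Section 2 describes the priors, and Section 3 states the results. Section 4 works out examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Method

### 2.1. Statistical setting

Let $\mathcal I$ be a partition of $\{1,\dots,d\}$, and let $A_I$ consist of the rows of $A$ indexed by $I$. The model for the density of $X$ is
$$p(x)=|\det A|\prod_{I\in\mathcal I}\int\phi_{\Sigma_I}(A_Ix-z)\,dF_I(z), \tag{2}$$
where $\phi_\Sigma$ is the centred normal density with covariance $\Sigma$. We write $\Lambda_I=\Sigma_I^{-1}$.

A *mixture with bandwidth $h$* is a density $\phi_{h^2\mathrm{Id}}*F$ with $F$ a probability measure. It is also a mixture with any smaller bandwidth. The Hellinger distance is $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$. The prior is $\Pi$ and the posterior is $\Pi_n$. Limits of posterior probabilities are in probability under the true density $p_0$.

### 2.2. Prior construction

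The priors are indexed by $\tau\in(0,\infty]$ and $a\in[0,\infty)$. Given the partition, their components are independent.

**(A1) Block partition.** The prior on $\mathcal I$ is uniform.

**(A2) Mixing matrix.** If $\tau<\infty$, the entries of $A$ are independent with density proportional to $\exp(-|x|^\tau/\tau)$. The value $\tau=\infty$ stands for independent rows that are uniform on the Euclidean unit sphere.

**(A3) Dirichlet mixtures.** For a block of size $m$, $\Lambda_I$ is Wishart with identity scale matrix and $\nu_m>m-1$ degrees of freedom. The measure $F_I$ is a Dirichlet process with total mass $b_m>0$ and base probability measure $H_m$. If $a>0$, the density of $H_m$ lies between $c\exp(-C\|z\|^a)$ and $C\exp(-c\|z\|^a)$. If $a=0$, it is at least $c(1+\|z\|)^{-C}$.

Here and below, $c$ and $C$ are positive constants that may change from line to line. The case $\tau=\infty$ arises by drawing standard normal entries and rescaling the rows. An additional sign convention makes no difference when $H_m$ is symmetric in each coordinate. Normal base measures have $a=2$, and Student base measures have $a=0$.

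Our results involve the constants
$$\rho=\frac{2\tau}{\tau+2},\qquad D=\max\Big\{\rho,\frac{2+2a}{2+a}\Big\},\qquad \theta=\frac{\tau-2-2a}{\tau+2}, \tag{3}$$
with $\rho=D=2$ and $\theta=1$ when $\tau=\infty$. Note that $\rho=2(1+a+\theta)/(2+a)$.

## 3. Main results

### 3.1. Smoothness and identifiability

We make two assumptions on the true distribution.

**(B1) True model.** For a nonsingular $A_0$ and a partition $\mathcal I_0$, the blocks of $S=A_0X$ are independent, with dimensions $d_j$ and bounded densities $g_j$. Moreover $\mathbb ES=0$ and $P(\|S\|>x)\le C\exp(-x^c)$.

**(B2) Smoothness.** There are $\alpha_j\in(0,\infty)$ such that, as $h\to0$,
$$e_j(h):=\inf\{d_H(g_j,f): f\text{ a mixture with bandwidth }h\}=h^{\alpha_j+o(1)}. \tag{4}$$

Theorem 3 of Shen, Tokdar and Ghosal (2013) gives $e_j(h)=O(h^{\alpha_j})$ for locally $\alpha_j$-Hölder densities that satisfy their integrability condition. Condition (B2) adds that $g_j$ is no smoother than this. Section 4 verifies it for examples of every smoothness. It rules out normal sources, for which $e_j(h)=0$ when $h$ is small.

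We say that the sources are *scalar* if all $d_j=1$. We then order them so that $\alpha_1\le\dots\le\alpha_d$. The following lemma is a quantitative form of the classical cumulant argument for identifiability (Comon, 1994).

**Lemma 1.** *Suppose that (B1) and (B2) hold with scalar sources, and let $\delta>0$. If $\epsilon$ is small enough and a density (2) satisfies $d_H(p,p_0)\le\epsilon$, then for each block $I$ there is a set $J$ with $|J|=|I|$ such that*
$$A_I=Q\,(A_{0,J}+GA_{0,J^c}),\qquad Q\text{ invertible},\quad\|G\|\le\epsilon^{1-\delta}. \tag{5}$$
*Different blocks have disjoint sets $J$.*

### 3.2. Posterior contraction rate

Put
$$\beta=\min_j\frac{\alpha_j}{2\alpha_j+\max(d_j,D)}. \tag{6}$$

**Theorem 1.** (Exact exponent) *Suppose that (B1) and (B2) hold and the prior is given by (A1)–(A3). For every $\delta>0$,*
$$\Pi_n\{d_H(p,p_0)\le n^{-\beta+\delta}\}\to1 .$$
*If the minimum in (6) is attained by a block with $d_j=1$, then also*
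$$\Pi_n\{d_H(p,p_0)\ge n^{-\beta-\delta}\}\to1 .$$

The first statement uses only the upper bound in (4). For the inverse Wishart prior, Theorem 2 of Shen, Ning and Yuan (2016) has $\max(d_j,2)$ in place of $\max(d_j,D)$. With scalar sources, their exponent is thus exact for unit rows and is improved for every finite $\tau$.

We have $D=1$ if and only if $\tau\le2$ and $a=0$. In that case the inverse Wishart prior attains the minimax exponent for all block sizes at once. Their tail condition on the base measure excludes this case.

### 3.3. Posterior distribution of the block structure

From now on $d\ge2$ and the sources are scalar, so that $\mathcal I_0$ is the partition into singletons.

**Theorem 2.** (Threshold for recovery) *Suppose that (B1) and (B2) hold and the prior is given by (A1)–(A3).*

*(i) If $\alpha_1/\alpha_d<\theta$, then $\Pi_n(\mathcal I=\mathcal I_0)\to0$.*

*(ii) If $\alpha_1/\alpha_d>\theta$, and either $\alpha_1\ge1$ or $d=2$, then $\Pi_n(\mathcal I=\mathcal I_0)\to1$.*

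For unit rows $\theta=1$, so the true structure is rejected whenever the $\alpha_j$ are not all equal. If $\tau\le2+2a$, as for normal or Laplace entries, then $\theta\le0$ and the inequality in (ii) always holds. In case (ii), Lemma 1 and Theorem 1 show that $A$ converges to $A_0$ up to scaling and permutation of the rows. Sources with finite Fisher information have $e_j(h)=O(h)$, and hence $\alpha_j\ge1$.

The next theorem describes what the posterior selects in case (i). Let
$$\sigma_1=0,\qquad \sigma_m=\sum_{j=d-m+2}^{d}\frac{\alpha_1}{\alpha_j}\quad(2\le m\le d).$$

**Theorem 3.** (Source collapse) *In case (i) of Theorem 2, suppose that $\alpha_1<\alpha_2$ and that no $\sigma_m$ equals $\theta$. Let*
$$k=\max\{m:\sigma_m<\theta\}\ge2 .$$
*For every sufficiently small $\epsilon>0$, with posterior probability tending to one, exactly $k$ rows of $A$ make an angle less than $\epsilon$ with the line spanned by the first row of $A_0$, and these rows form one block.*

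Thus $k$ of the reconstructed signals $AX$ are asymptotically multiples of the roughest source, although the estimate of the joint density is consistent.

The mechanism is easiest to see for unit rows. Resolving the roughest source at bandwidth $1/N$ takes precision $N^2$, which costs $N^2/2$ in log prior mass. If $k$ rows of one block point almost in its direction, they amplify it by $\sqrt k$, and the cost falls to $N^2/(2k)$. The other $k-1$ sources in the block are carried by the small differences between the rows. The price is a larger number of atoms, about $N^{1+\sigma_k}$, and this is negligible when $\sigma_k<1$. Unnormalized normal rows can amplify a source more cheaply by growing longer.

## 4. Examples

Let $f$ be a mixture with bandwidth $h$ on the line. Up to sign, $h^lf^{(l)}/f$ is a conditional expectation of a Hermite polynomial in a standard normal variable. All its moments under $f$ are therefore bounded by constants. The chain rule and Hölder's inequality give
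$$\|(\sqrt f)^{(l)}\|_2\le C_lh^{-l},\qquad l\ge1. \tag{7}$$
Write $\omega(u,t)$ for the $L^2$ norm of the part of $u$ with frequencies above $t$. By (7),
$$\omega(\sqrt{g_j},t)\le e_j(h)+C_l(th)^{-l}.$$
Taking $t=h^{-1-\delta}$ with $\delta$ small and $l$ large shows that $\omega(\sqrt{g_j},t)\ge ct^{-\alpha}$ implies $e_j(h)\ge h^{\alpha+o(1)}$.

*Uniform source.* Here $\omega(\sqrt g,t)\asymp t^{-1/2}$ and $d_H^2(g,g*\phi_{h^2})\le\|g-g*\phi_{h^2}\|_1=O(h)$. Hence $\alpha=1/2$.

*Laplace source.* Here $\omega(\sqrt g,t)\asymp t^{-3/2}$. Since $g''=g-\delta_0$, the heat equation gives $|g*\phi_{h^2}-g|\le C(h^2g+he^{-x^2/(2h^2)})$. The chi-squared divergence is $O(h^3)$, so $\alpha=3/2$.

*Any smoothness.* Let $g(x)=\phi_1(x)\{1+c\sum_{l\ge1}2^{-l\alpha}\sin(2^lx)\}$ with $c$ small, and recentre it. Dropping the terms with $2^l>1/h$ costs $O(h^\alpha)$. Deconvolving the rest multiplies each coefficient by at most $e$ when $h^2\le1/2$, so the mixing density is nonnegative. Conversely, the characteristic function of $g$ has modulus of order $2^{-l\alpha}$ at $2^l$, while that of a mixture is at most $e^{-h^2t^2/2}$ at $t$. Hence (4) holds with exponent $\alpha$.

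For one uniform and one Laplace source, $\alpha_1/\alpha_2=1/3$, and the theorems give the following.

| Rows of $A$ | Base measure | $D$ | $\beta$ | Limit |
|---|---|---|---|---|
| unit length | normal or Student | $2$ | $1/6$ | both rows collapse |
| normal entries | normal | $3/2$ | $1/5$ | sources recovered |
| normal entries | Student | $1$ | $1/4$ | sources recovered |

With a normal base measure, this pair is recovered for $\tau<10$ and collapses for $\tau>10$. For one uniform and two Laplace sources, $\sigma_3=2/3$. With unit rows, the posterior of $A$ then concentrates near matrices of rank one.

## 5. Discussion

The results support leaving the rows of $A$ unnormalized in the prior and normalizing only the posterior draws.

The collapse comes from comparing constants, but it does not require the same Wishart scale for all block sizes. With scale matrix $\mathrm{Id}/\psi_m$, the coefficient $k^{1-\rho}$ in Lemma 6 below becomes $\psi_k^{\rho/2}k^{1-\rho}$, and the proofs use only that it decreases strictly in $k$. For unit rows this covers $\psi_m=\nu_m=m+c$, for which the prior mean of $\Lambda_I$ is the identity.

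We have not treated the boundary cases, Theorem 2(ii) for $d\ge3$ and $\alpha_1<1$, or structure recovery when the true blocks are not singletons. Our rates are exact in the exponent only. The results are asymptotic and do not explain the simulations of Shen, Ning and Yuan (2016), which use spline priors.

## Appendix: Proofs

Throughout, $n$ is large. Let $\|\cdot\|_*$ be the $\ell_\tau$ (quasi-)norm if $\tau<\infty$ and the Euclidean norm if $\tau=\infty$. Rescaling the sources does not change the $\alpha_j$, so we assume that the rows of $A_0$ have $\|\cdot\|_*=1$.

We work with the sample $S^{(i)}=A_0X^{(i)}$, its density $q_0=\prod_jg_j$, and $B=AA_0^{-1}$. From now on, $p$ is (2) with $B$ in place of $A$. This changes neither Hellinger distances nor the posterior.

**Proof of Lemma 1.** For this proof, rescale the sources to unit variance, which affects only constants. Let $\mathcal U$ and $\mathcal U'$ be spanned by the rows of $B$ inside and outside $I$. We may assume that $\mathcal U'\ne\{0\}$. Under $p$, the projections of $S$ on these spaces are independent. Hence the characteristic function $\chi$ of $q_0$ satisfies
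$$|\chi(u+u')-\chi(u)\chi(u')|\le6\epsilon,\qquad u\in\mathcal U,\ u'\in\mathcal U'.$$
On a fixed ball about the origin, $\log\chi(u+u')-\log\chi(u)-\log\chi(u')$ is therefore $O(\epsilon)$. Its derivatives of each order are bounded uniformly in the two spaces. Its Taylor polynomial of degree $l$ is $O(\epsilon)$ on the ball of radius $\epsilon^{1/(l+1)}$, so its derivatives of order $r\le l$ at the origin are $O(\epsilon^{1-r/(l+1)})$.

Put $\epsilon'=\epsilon^{1-\delta/2}$, and let $\kappa_{rj}$ be the $r$th cumulant of $S_j$. Taking $l$ large gives, for each fixed $r\ge2$,
$$\sum_j\kappa_{rj}v_{1j}\cdots v_{rj}=O(\epsilon')$$
for unit vectors $v_1\in\mathcal U$, $v_2\in\mathcal U'$ and $v_3,\dots,v_r\in\mathcal U\cup\mathcal U'$. The case $r=2$ shows that the two spaces are nearly orthogonal, so their orthogonal projections satisfy $P+P'=\mathrm{Id}+O(\epsilon')$. By multilinearity, $v_3,\dots,v_r$ may then be arbitrary unit vectors.

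Since $S_j$ is not normal and the normal law is determined by its moments, $\kappa_{rj}\neq0$ for some $r\ge3$. Take $v_3,\dots,v_r$ equal to the basis vector $\mathbf e_j$, and maximize over $v_1$ and $v_2$. This gives $\|P\mathbf e_j\|\,\|P'\mathbf e_j\|=O(\epsilon')$, so $P\mathbf e_j$ is within $O(\epsilon')$ of either $0$ or $\mathbf e_j$. Thus $P$ is within $O(\epsilon')$ of a coordinate projection, which proves (5). Disjointness follows from near orthogonality. □

### Prior mass and likelihood bounds

For $\tau<\infty$, the prior density of $B$ is proportional to
$$|\det B|^{\ell}e^{-U(B)},\qquad U(B)=\tau^{-1}\sum_{i,j}|(BW)_{ij}|^\tau, \tag{8}$$
with $\ell=0$ and $W=A_0$. Lemmas 2–5 hold, with the same proofs, for any fixed $\ell\ge0$, uniformly over $W$ in a compact set of possibly rectangular matrices of full row rank. For $\tau=\infty$ we put $U=0$. The rows of $BW$ are then uniform on the sphere, and $W$ may range over a compact set of invertible matrices with unit rows. In all cases
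$$\Pi(\|\Lambda_I\|>M)\le Ce^{-cM},\qquad \Pi(\|B\|>M)\le Ce^{-cM^\tau}, \tag{9}$$
where the second bound means that $B$ is bounded if $\tau=\infty$.

Let $\gamma=1-2\beta$ and $\eta=\exp(-\log^2n)$. Let $R$ be a power of $\log n$ such that $\max_i\|S^{(i)}\|\le R/2$ with probability tending to one. Let $\mathcal C$ be the cube $[-R,R]^m$ in the relevant dimension $m$.

To *pad* a mixture $f$ with bandwidth at most one is to replace its mixing measure $F$ by $(1-1/n)F+n^{-1}\mathrm{Unif}(\mathcal C)$. The result is at least $(1-1/n)f$, is at least $n^{-2}$ on $\mathcal C$, and is within $\sqrt{2/n}$ of $f$ in $d_H$.

Let $q\le C$ and $r$ be densities with $r\ge n^{-L}$ on $\mathcal C$, and let $Y_1,\dots,Y_n$ be a sample from $q$. Then
$$P\Big\{\text{all }Y_i\in\mathcal C,\ \prod_i\frac rq(Y_i)\le e^{-x\log n}\Big\}\le\exp\{-x+Cn\,d_H^2(q,r)\}. \tag{10}$$
Indeed, with $y=\sqrt{r/q}$ and $s=1/\log n$, the function $y^{-2s}$ is bounded on $\mathcal C$. Hence $y^{-2s}1_{\mathcal C}\le1+2s(1-y)+C(1-y)^2$. The right side has expectation at most $1+Cd_H^2(q,r)$, and Markov's inequality gives (10).

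The next lemma uses the moment matching method of Ghosal and van der Vaart (2001), but keeps the leading constants.

**Lemma 2.** *Fix $L$. Let $\mathcal I$ be a partition, let $1/n\le h_j\le1$, and put $\Delta_I=\mathrm{diag}(h_j^2:j\in I)$. Let $r(s)=\prod_Ir_I(s_I)$, where $r_I$ is a location mixture of $\phi_{\Delta_I}$ with $r_I\ge n^{-L}$ on $\mathcal C$. Let $B^*$ be block diagonal with blocks $B_I^*$, lie in the support of the prior, and satisfy $\|B^*\|,\|B^{*-1}\|\le n^L$. Put $\Lambda_I^*=(B_I^*\Delta_IB_I^{*T})^{-1}$.*

*There is a set $\mathcal N$ of parameters with partition $\mathcal I$, and with $B,\Lambda_I$ within $\eta$ of $B^*,\Lambda_I^*$, on which $p(s')\ge(1-C/n)r(s)$ for $s\in\mathcal C$ and $\|s'-s\|\le\eta$, and*
$$-\log\Pi(\mathcal N)\le U(B^*)+\sum_I\Big\{\tfrac12\operatorname{tr}\Lambda_I^*+(\log n)^C(1+\|B_I^*\|)^a\prod_{j\in I}h_j^{-1}\Big\}. \tag{11}$$

*Proof.* Project the mixing measure of $r_I$ onto $\mathcal C$, which can only increase $r_I$ on $\mathcal C$. Cut the cube into boxes with sides at most $h_j$. By Carathéodory's theorem, the measure on each box can be replaced by one with at most $(l+1)^d$ atoms and the same moments up to degree $l=\lceil\log n\rceil$. Directional derivatives of order $l$ of the standard normal density are bounded by $\sqrt{l!}$. By Taylor's formula, the uniform error is at most $n^CC^l/\sqrt{l!}$, which is smaller than any power of $n$. We obtain atoms $z_i\in\mathcal C$ and weights $w_i$, $i\le K$, with $K\le(\log n)^C\prod_{j\in I}h_j^{-1}$.

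Let $Z_i$ and $\pi_i$ be the atoms and weights of $F_I$ in the stick-breaking representation (Sethuraman, 1994). Define $\mathcal N$ by the stated restrictions on $B$ and $\Lambda_I$, together with
$$\|Z_i-B_I^*z_i\|\le\eta,\qquad 0\le\pi_i-(1-1/n)w_i\le(2nK)^{-1},\qquad i\le K.$$
The perturbations of size $\eta$ change each kernel, and the ratio $|\det B/\det B^*|$, by at most $n^C\eta$. Since $r_I\ge n^{-L}$, the lower bound on $p$ follows.

The restrictions on $B$ and $\Lambda_I$ have probabilities at least $\eta^Ce^{-U(B^*)}$ and $\eta^Ce^{-\operatorname{tr}\Lambda_I^*/2}$. Each restriction on an atom has probability at least $\eta^C\exp\{-CR^a(1+\|B_I^*\|)^a\}$. The density of $(\pi_1,\dots,\pi_K)$ is at least $b_m^K(1-\sum_i\pi_i)^{b_m-1}$, and $1-\sum_i\pi_i\in[1/(2n),1/n]$ on $\mathcal N$. The restrictions on the weights thus have probability at least $n^{-CK}$. Multiplying gives (11). □

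Call a sequence of parameter sets $\mathcal E$ *negligible* if, for some $\delta>0$,
$$\Pi\big(\mathcal E\cap\{d_H(p,q_0)\le n^{-\beta+\delta}\}\big)\le\exp(-n^{\gamma+\delta}). \tag{12}$$
Let $\mathcal P$ be the set on which $\|B\|$ and all $\|\Lambda_I\|$ are at most $n^{2+2/\tau}$. By (9), $\Pi(\mathcal P^c)\le e^{-n}$.

The following lemma adapts the arguments of Wong and Shen (1995) and Ghosal, Ghosh and van der Vaart (2000), with the stick-breaking sieve of Shen, Tokdar and Ghosal (2013). We need it for slightly perturbed data. Its use for lower bounds on rates follows Castillo (2008).

**Lemma 3.** *If $\mathcal E$ is negligible, then $\Pi_n(\mathcal E\cup\mathcal P^c)\to0$.*

*Moreover, there is $\delta>0$ with the following property. Let $Y_1,\dots,Y_n$ be a sample from a density $q\le C$ with $d_H(q,q_0)\le n^{-\beta+\delta}$. Outside an event of probability $\exp(-n^\gamma)$, if all $Y_i\in\mathcal C$, then for all $y_i$ with $\|y_i-Y_i\|\le\eta$,*
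$$\int_{\mathcal E\cap\mathcal P}\prod_ip(y_i)\,d\Pi\le e^{-n^\gamma}\int_{\{\mathcal I=\mathcal I_0\}\cap\mathcal P}\prod_ip(y_i)\,d\Pi. \tag{13}$$

*Proof.* Choose $\delta$ so that (12) holds with $4\delta$ in place of $\delta$, and $\gamma+6\delta<1$. Divide both integrals by $\prod_iq(Y_i)$.

For the right side, approximate each $g_j$ by a padded mixture with bandwidth $h_j=n^{-\beta/\alpha_j}$. The product $r$ of these mixtures satisfies $d_H(r,q)\le2n^{-\beta+\delta}$. Apply Lemma 2 with $B_I^*=h_j^{D/2-1}$ for a scalar source and $B_I^*=\mathrm{Id}$ for a larger block. By (3), $1+a(1-D/2)\le D$, and $\tau(1-D/2)\le D$ if $\tau<\infty$. So (11) is at most
$$(\log n)^C\sum_jh_j^{-\max(d_j,D)}\le n^\gamma(\log n)^C.$$
Also $\mathcal N\subset\mathcal P$. By (10), the normalized right integral is at least $\exp(-n^{\gamma+3\delta})$, except with probability $\exp(-n^{\gamma+2\delta})$.

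For the left side, densities in $\mathcal P$ are $n^C$-Lipschitz, so $p(y_i)\le p(Y_i)+n^{-3}$. Let $K=\lceil n^{\gamma+5\delta}\rceil$, and let $\mathcal T$ be the set on which each $F_I$ has mass at most $\eta$ beyond its first $K$ atoms. Minus the logarithm of this mass is a gamma variable with shape $K$. Hence $\Pi(\mathcal T^c)\le d(C\log^2n)^K/K!\le e^{-K}$.

Consider first the part of $\mathcal E\cap\mathcal P$ that lies in $\mathcal T^c$ or has $d_H(p,q_0)\le n^{-\beta+3\delta}$. Its prior mass is at most $2\exp(-n^{\gamma+4\delta})$. Since $\int_{\mathcal C}(p+n^{-3})\le1+1/n$, Fubini's theorem and Markov's inequality bound its contribution by $\exp(-n^{\gamma+4\delta}/2)$, except with probability $C\exp(-n^{\gamma+4\delta}/2)$.

On the remaining part, truncate each mixture after $K$ atoms. Each kernel is a constant times $\exp(-\|\Lambda_I^{1/2}B_Is-z\|^2/2)$, where the constant and the matrix are bounded by $n^C$. Terms with $\|z\|$ above a large power of $n$ are below $e^{-n}$ on $\mathcal C$ and can be dropped. This leaves $O(K)$ parameters with polynomial ranges and polynomial Lipschitz constants. The remaining part therefore has an $n^{-3}$-net in the supremum norm on $\mathcal C$, with at most $n^{CK}$ centres taken from that part.

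For a centre $p'$, put $u=p'+2n^{-3}$. Then $\int_{\mathcal C}\sqrt{uq}\le1-n^{-2\beta+6\delta}/4$. By Markov's inequality for the square root, $\prod_i(u/q)(Y_i)\le\exp(-n^{\gamma+6\delta}/4)$, except with probability $\exp(-n^{\gamma+6\delta}/8)$. A union bound proves (13).

For the first claim, take $q=q_0$. The set $\mathcal P^c$ is handled by Fubini's theorem and the lower bound on the right integral. □

### The prior cost of resolution

Put $T_I=\Lambda_I^{1/2}B_I$ and $t_I=\|T_I\|$. Let $V_I$ be the product of $\max(1,t)$ over the singular values $t$ of $T_I$. Let $T$ be the square matrix obtained by stacking the $T_I$. Then $p$ is a location mixture of normal densities with covariance $\Gamma=(T^TT)^{-1}$. If coordinate $j$ is a scalar source, passing to its marginal gives
$$d_H(p,q_0)\ge e_j(\Gamma_{jj}^{1/2})\ge e_j(1/\|T\|). \tag{14}$$

**Lemma 4.** *For fixed $y\ge x>0$,*
$$\Pi\{d_H(p,q_0)\le0.01,\ t_I\ge n^x\text{ and }V_I\ge n^y\text{ for some }I\}\le\exp(-cn^{\Psi(x,y)}),$$
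*where $\Psi(x,y)=\max\{\rho x,\ 2(y+ax)/(2+a)\}$.*

*Proof.* Since $t_I\le\|\Lambda_I\|^{1/2}\|B\|$, either $\|\Lambda_I\|\ge cn^{\rho x}$ or $\|B\|\ge c^{-1/2}n^{(1-\rho/2)x}$. If $\tau<\infty$, then $\tau(1-\rho/2)=\rho$. If $\tau=\infty$, the second alternative is impossible for small $c$. So (9) gives the bound with exponent $\rho x$.

For the other exponent, put $\mu=(2x-y)/(2+a)$, so that
$$2(x-\mu)=y+a\mu=\frac{2(y+ax)}{2+a}.$$
By (9), we may assume that $\|\Lambda_I\|^{1/2}\le n^{x-\mu}$. Under $p$ we have $T_IS=\Lambda_I^{1/2}Z+\xi$, with $Z\sim F_I$ and an independent standard normal $\xi$. Probabilities under $p$ and $q_0$ differ by at most $0.01$. We draw two conclusions about $F_I$.

First, the component of $T_IS$ along the leading left singular vector is $t_I\,v^TS$ for a unit vector $v$. Under $q_0$, $|v^TS|\ge c$ with probability at least $0.9$, uniformly in $v$. Since $t_I\ge n^x\to\infty$, it follows that $F_I(\|z\|\ge M)\ge1/2$ for $M=cn^\mu$.

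Second, suppose that $K$ points carry $F_I$-mass at least $1/4$. With $p$-probability at least $1/5$, $T_IS$ then lies in a union of $K$ balls of radius $C$. The set $\{\|s\|\le C,\ \|T_Is-z\|\le C\}$ has volume at most $C/V_I$. So the $q_0$-probability of the same event is at most $0.1+CK/V_I$. Consequently, for $K=\lfloor cn^y\rfloor$, every set of $K$ points has $F_I$-mass below $1/4$.

Now draw $K$ points independently from $F_I$. Given an $F_I$ with these two properties, the points are distinct and all have norm at least $M$ with probability at least $4^{-K}$. Unconditionally, by the urn scheme of Blackwell and MacQueen (1973), that probability is
$$H_m(\|z\|\ge M)^K\prod_{i=0}^{K-1}\frac{b_m}{b_m+i}.$$
The prior probability of the two properties is therefore at most $e^{-K}H_m(\|z\|\ge M)^K\le\exp(-cn^{y+a\mu})$. □

**Proof of Theorem 1.** The set $\{d_H(p,q_0)>n^{-\beta+\delta}\}$ is negligible by definition, so Lemma 3 gives the upper bound.

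Suppose that a scalar source $j$ attains the minimum in (6), and put $x=\beta/\alpha_j$. Then $\gamma=Dx$ and $\Psi(x+\delta,x+\delta)=D(x+\delta)$. Since $V_I\ge t_I$, Lemma 4 shows that $\{\|T\|>n^{x+\delta}\}$ is negligible for every $\delta>0$. Outside this set, (14) gives $d_H(p,q_0)\ge n^{-\beta-\alpha_j\delta-o(1)}$. □

For the rest of the Appendix, the sources are scalar and $x_*=\beta/\alpha_1$, so that $\gamma=Dx_*$.

**Lemma 5.** *(a) For every $\delta>0$, the complement of $\{n^{x_*-\delta}\le\Gamma_{11}^{-1/2}\le\|T\|\le n^{x_*+\delta}\}$ is negligible.*

*(b) If $\sigma_m>\max(\theta,0)$, then for some $\delta_0>0$, the set on which a block of size at least $m$ has $t_I\ge n^{x_*-\delta_0}$ is negligible.*

*Proof.* If $d_H(p,q_0)\le n^{-\beta+\delta}$, then (4) and (14) give $\Gamma_{jj}^{-1/2}\ge N_j:=n^{(\beta-2\delta)/\alpha_j}$ for all $j$. Together with the proof of Theorem 1, this gives (a).

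Since $\Gamma\preceq d\,\mathrm{diag}(\Gamma_{jj})$, the $j$th largest singular value of $T$ is at least $N_j/\sqrt d$. By interlacing, the $i$th singular value of $T_I$ is at least the $(i+d-|I|)$th singular value of $T$. For a block as in (b), we obtain
$$V_I\ge c\,t_I\prod_{j=d-m+2}^dN_j\ge n^{x_*(1+\sigma_m)-\delta_0-C\delta}.$$
Since $D=2\{1+a+\max(\theta,0)\}/(2+a)$, we have $\Psi(x_*,x_*(1+\sigma_m))>\gamma$. Lemma 4 and the continuity of $\Psi$ give (b). □

### Merging sources

In this subsection $\theta>0$, so that $\tau>2$ and $D=\rho>1$. In (8), we take $\ell=0$ and a square $W$ whose rows have $\|\cdot\|_*=1$.

**Lemma 6.** *In Lemma 2, consider a block of size $k$ with bandwidths $1/N,h_2,\dots,h_k$. If $k\ge2$, assume that $\prod_{j\ge2}h_j^{-1}\le N^\theta n^{-c}$. Then $B_I^*$ can be chosen so that the block contributes at most*
$$(1+o(1))\,\rho^{-1}k^{1-\rho}N^\rho+(\log n)^C$$
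*to the right side of (11).*

*Proof.* Let $O$ be orthogonal with first column $k^{-1/2}(1,\dots,1)^T$. Put $\zeta=1/\log n$, $M=(N/k)^{1-\rho/2}$ and
$$B_I^*=M\,O\,\mathrm{diag}(\sqrt k,\zeta,\dots,\zeta).$$
Each row is $M(\mathbf e_1+O(\zeta))$. If $\tau=\infty$, rescale the rows by factors $1+O(\zeta)$ to put $B^*$ in the support.

If $\tau<\infty$, the contribution to $U$ is $(1+o(1))kM^\tau/\tau$. As $\theta\le1$, we have $h_j^{-1}=o(\zeta N)$, and hence $\operatorname{tr}\Lambda_I^*=(1+o(1))N^2/(kM^2)$. Both $kM^\tau$ and $N^2/(kM^2)$ equal $k^{1-\rho}N^\rho$, and $1/\tau+1/2=1/\rho$. This gives the leading term. Since $1+a(1-\rho/2)=\rho-\theta$, the last term of (11) is at most $(\log n)^CN^{\rho-\theta}\prod_{j\ge2}h_j^{-1}$, which is absorbed in the stated bound. □

For bounds in the other direction, let $E=U(B)+\frac12\sum_I\operatorname{tr}\Lambda_I$, and let $E_I$ be the contribution of block $I$. Given the partition, $E$ is a gamma variable with unit scale and fixed shape. Hence
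$$\Pi(E\ge x)\le e^{-(1-o(1))x},\qquad x\to\infty. \tag{15}$$
Put $|A_I|_*=(\sum_{i\in I}\|A_i\|_*^\tau)^{1/\tau}$, interpreted as $1$ if $\tau=\infty$. Young's inequality gives
$$E_I\ge\rho^{-1}\big\{|A_I|_*(\operatorname{tr}\Lambda_I)^{1/2}\big\}^\rho. \tag{16}$$

**Proof of Theorem 2(i).** Choose $0<\delta_1<\min(\gamma/2,\gamma-x_*)$ with $(\beta+\delta_1)/\alpha_d<\theta x_*$, and put $h=n^{-(\beta+\delta_1)/\alpha_d}$. Then choose $\delta>0$ so small that
$$\rho\delta<\delta_1,\qquad x_*+2\delta<\gamma-\delta_1,\qquad(\beta+\delta_1)/\alpha_d<\theta(x_*-\delta).$$

We first show that the smoothest source can be given the coarse bandwidth $h$ at little loss. With probability tending to one, for every $v$ with $\|v-\mathbf e_d\|\le1/2$, there is a padded mixture $\tilde f$ with bandwidth $h$ such that
$$\prod_if(v^TS^{(i)})\le\exp(2n^{\gamma-\delta_1})\prod_i\tilde f(v^TS^{(i)}) \tag{17}$$
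for all mixtures $f$ with bandwidth $n^{-x_*-\delta}$.

To see this, fix $v$. The density $q_v$ of $v^TS$ is bounded and is the convolution of a rescaled $g_d$ with another law. Its distance from the mixtures with bandwidth $h$ is therefore at most $e_d(2h)$. By (10), a padded approximant $\tilde f$ has likelihood ratio at least $\exp(-n^{\gamma-\delta_1})$ against $q_v$, except with probability $\exp(-n^c)$.

Next, apply the moment matching of Lemma 2 to $f$, and round the atoms and weights. This shows that on $\mathcal C$, each $f+n^{-3}$ is dominated by one of $\exp(n^{x_*+2\delta})$ fixed functions with integral at most $1+1/n$. By Markov's inequality, all these functions have likelihood ratio at most $\exp(3n^{x_*+2\delta})$ against $q_v$, except with probability $\exp(-n^c)$.

Finally, take a union bound over an $\eta/R$-net of vectors $v$, which has $\exp(O(\log^2n))$ points. Since $f$ and $\tilde f$ are $n^C$-Lipschitz and $\tilde f\ge n^{-2}$ on $\mathcal C$, we obtain (17) for all $v$.

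Now use Theorem 1 and Lemmas 1 and 5(a). Outside a set of vanishing posterior probability, every parameter with partition $\mathcal I_0$ has, after permuting the rows and changing signs,
$$p(s)=|\det\bar B|\prod_jf_j(\bar B_js).$$
Here $\bar B=\mathrm{Id}+o(1)$, the rows of $\bar BA_0$ have $\|\cdot\|_*=1$, and $f_j$ is a mixture with bandwidth $1/N_j$, where $N_j=\|A_j\|_*\Lambda_j^{1/2}\le n^{x_*+\delta}$. Since $\Gamma_{11}\ge N_1^{-2}/2$, we may also assume that $N_1\ge n^{x_*-\delta}$.

Divide these parameters into the sets
$$\mathcal E_l=\Big\{l-1<\rho^{-1}\sum_{j<d}N_j^\rho\le l\Big\},$$
indexed by integers $l\ge n^{\gamma-\rho\delta}/\rho$. By (15) and (16), $\Pi(\mathcal E_l)\le e^{-(1-o(1))l}$.

Let $L_l$ be the supremum of the likelihood over a nonempty $\mathcal E_l$, and take a parameter in $\mathcal E_l$ whose likelihood is at least $L_l/2$. Replace $f_d$ by $\tilde f$. Replace each other $N_j$ by $\max(N_j,1)$ and pad $f_j$. Put coordinate $d$ in one block with the coordinate $j<d$ that has the largest $N_j$. Apply Lemmas 2 and 6 in the coordinates $\bar Bs$, that is, with $W=\bar BA_0$. These lemmas are deterministic, so the choice of parameter may depend on the data.

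Merging multiplies the largest term of $\sum_{j<d}N_j^\rho$ by $2^{1-\rho}<1$. The loss in (17) is $o(l)$. With $c_1=(1-2^{1-\rho})/d$, the marginal likelihood is therefore at least $L_l\exp\{-(1-c_1+o(1))l\}$. Hence $\Pi_n(\mathcal E_l)\le e^{-c_1l/2}$ for all $l$ simultaneously, and the sum over $l$ tends to zero. □

**Proof of Theorem 3.** Put $c_k=\rho^{-1}k^{1-\rho}$ and
$$L(N)=\sup_f\prod_i\frac f{g_1}(S_1^{(i)}),$$
where the supremum is over mixtures with bandwidth $1/N$.

*Step 1: a lower bound on the marginal likelihood.* For $j\ge2$, approximate $g_j$ by a padded mixture with bandwidth $h_j=n^{-(\beta+\delta_1)/\alpha_j}$. Since $\sigma_k<\theta$ and $\alpha_1<\alpha_2$, we can choose $0<\delta_1<\gamma/2$ so that
$$\prod_{j=d-k+2}^dh_j^{-1}\le n^{\theta x_*-c},\qquad\max_{j\ge2}h_j^{-1}\le n^{x_*-c}.$$
By (10), the product of these approximants has likelihood ratio at least $\exp(-n^{\gamma-\delta_1})$ with probability tending to one.

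For the first source, use a padded near maximizer in $L(N)$. Apply Lemmas 2 and 6 with the block $\{1,d-k+2,\dots,d\}$ and all other blocks singletons. For small $\delta$, with probability tending to one,
$$\int\prod_i\frac p{q_0}(S^{(i)})\,d\Pi\ge L(N)\exp\{-(1+o(1))c_kN^\rho\} \tag{18}$$
uniformly over $n^{x_*-\delta}\le N\le2n^{x_*+\delta}$.

*Step 2: the prior mass of the alternatives.* If $k<d$, then $\sigma_{k+1}>\theta$. By Lemma 5, for some $\delta_0>0$ and any $\delta<\delta_0$, we may restrict attention to parameters for which
$$n^{x_*-\delta}\le\Gamma_{11}^{-1/2}\le n^{x_*+\delta},\qquad t_I\le n^{x_*-\delta_0}\ \text{ whenever }|I|>k.$$
Call a block *aligned* if it has size $k$ and all its rows make an angle less than $\epsilon$ with the line through $A_{0,1}$. Let $\mathcal E$ consist of the parameters just described that have no aligned block.

By duality, there is a vector $w$ with $A_{0,1}w=1$ and $|vw|\le\|v\|_*$ for every row vector $v$. By strict convexity of the norm, equality requires $v$ to be parallel to $A_{0,1}$. Put $\bar w=A_0w$ and $z_I=\|T_I\bar w\|=\|\Lambda_I^{1/2}A_Iw\|$. Since $\bar w_1=1$, the Cauchy–Schwarz inequality gives
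$$\sum_Iz_I^2=\bar w^T\Gamma^{-1}\bar w\ge\Gamma_{11}^{-1}.$$
Blocks of size greater than $k$ contribute only $o(\Gamma_{11}^{-1})$ to this sum.

For a block of size $m$, Hölder's inequality gives $\|A_Iw\|\le m^{1/2-1/\tau}|A_I|_*$. Equality requires all rows to be parallel to $A_{0,1}$ and of equal length. By compactness, there is $c>0$ such that every block of size at most $k$ that is not aligned satisfies
$$\|A_Iw\|\le(1-c)k^{1/2-1/\tau}|A_I|_*.$$
We have $z_I\le(\operatorname{tr}\Lambda_I)^{1/2}\|A_Iw\|$ and $\rho(1/2-1/\tau)=\rho-1$. So (16) gives $E_I\ge(1+4c_2)c_kz_I^\rho$ for these blocks, with a constant $c_2>0$. Summing, and using $\rho\le2$, we get
$$E\ge(1+3c_2)c_k\Gamma_{11}^{-\rho/2}\quad\text{on }\mathcal E.$$
For integers $N$, let $\mathcal E_N=\mathcal E\cap\{N-1<\Gamma_{11}^{-1/2}\le N\}$. By (15),
$$\Pi(\mathcal E_N)\le\exp\{-(1+2c_2)c_kN^\rho\}.$$

*Step 3: comparison.* On $\mathcal E_N$, the first marginal of $p$ is a mixture with bandwidth $1/N$. Integrating out the other sources gives
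$$\mathbb E\Big[\int_{\mathcal E_N}\prod_i\frac p{q_0}(S^{(i)})\,d\Pi\ \Big|\ S_1^{(1)},\dots,S_1^{(n)}\Big]\le L(N)\,\Pi(\mathcal E_N).$$
The factor $L(N)$ depends only on the conditioning variables and cancels against (18). Hence the expectation of $\Pi_n(\mathcal E)$ on the event (18) is at most
$$\sum_{N\ge n^{x_*-\delta}}\exp(-c_2c_kN^\rho)\to0.$$
So an aligned block exists with posterior probability tending to one. For small $\epsilon$, Theorem 1 and Lemma 1 exclude a row in any other block near the same line. □

### Splitting blocks

The global rate does not rule out a merger of two smooth sources, because its prior cost can be far below $n^\gamma$. We therefore compare partitions one block at a time. The following lemma shows that contamination from the other sources is small enough to allow this.

**Lemma 7.** *Let $q_J=\prod_{j\in J}g_j$, $\alpha=\min_{j\in J}\alpha_j$ and $0<s<\min(\alpha,2)$. If $Z$ has law $\mu$, $\mathbb EZ=0$ and $\mathbb E\|Z\|^4\le\lambda^4\le1$, then $d_H(q_J,q_J*\mu)\le C\lambda^s$.*

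*Proof.* Fix $s'\in(s,\alpha)$ and $j\in J$. For $N\ge1$, let $u_N$ be the square root of a mixture with bandwidth $N^{-s/s'}$ such that $\|u_N-\sqrt{g_j}\|_2\le CN^{-s}$. By (7) with $l$ large, $\omega(u_N,t)\le Ct^{-3}$ for $t\ge N$. For $1\le t<N$,
$$\omega(u_N,t)\le\|u_N-u_t\|_2+\omega(u_t,t)\le Ct^{-s}.$$
Summing over dyadic frequencies gives $\|u_N''\|_2\le CN^{2-s}$.

Take $N=1/\lambda$, and let $u$ be the product of these functions over $j\in J$. Since $\|u_N'\|_2^2\le\|u_N''\|_2$, we have $\|\nabla^2u\|_2\le C\lambda^{s-2}$. Integration by parts gives
$$\int\frac{(\partial_ju)^4}{u^2}=3\int\frac{(\partial_ju)^2\,\partial_j^2u}{u}.$$
All terms are integrable, by the moment bounds preceding (7). Hence $\|(\partial_ju)^2/u\|_2\le3\|\partial_j^2u\|_2$, an inequality of the type studied by Lions and Villani (1995).

Write $u(x-Z)=u(x)-Z^T\nabla u(x)+r(x,Z)$. The norm of $r$ in $L^2(dx\otimes\mu)$ is at most $C\lambda^2\|\nabla^2u\|_2$. Since $\mathbb EZ=0$, the $L^2(\mu)$ norm of $u-Z^T\nabla u$ lies between $u$ and $u+\lambda^2\|\nabla u\|^2/(2u)$. Minkowski's inequality now gives $d_H(u^2,u^2*\mu)\le C\lambda^s$. Since $d_H(u^2,q_J)\le C\lambda^s$ and convolution does not increase $d_H$, the lemma follows. □

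**Proof of Theorem 2(ii).** Here $\theta<1$, so $\tau<\infty$. By Theorem 1 and Lemmas 1 and 3, for any $\delta>0$, the posterior concentrates on parameters in $\mathcal P$ whose blocks have the form (5) with $\|G\|\le n^{-\beta+\delta}$. There are finitely many choices of a partition $\mathcal I$, a block $I$ of size $m\ge2$, and a set $J$. Fix one, and let $\mathcal I'$ be obtained from $\mathcal I$ by splitting $I$ into singletons.

Under both partitions, write $B_I=Q(\mathrm{Id},G)$, with the columns in $J$ listed first. Condition on $G$ and on all parameters outside $I$. These variables have the same prior under both partitions. The conditional prior of $Q$ is (8) with $\ell=d-m$ and $W=A_{0,J}+GA_{0,J^c}$. Moreover, $\det B$ is $\det Q$ times a function of the conditioning variables. Up to a factor common to both partitions, the conditional likelihood is thus that of the $m$-dimensional model with matrix $Q$, evaluated at
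$$y_i=S_J^{(i)}+GS_{J^c}^{(i)}.$$

Consider this smaller model with true density $q_J$. Put $\alpha=\min_{j\in J}\alpha_j$, $\beta_J=\alpha/(2\alpha+D)$ and $\gamma_J=1-2\beta_J$. Its value of $\sigma_m$ is at least $\alpha_1/\alpha_d>\max(\theta,0)$. By the two parts of Lemma 5, the set of parameters with a single block is negligible in this model. If $m=d$, there is no $G$, and Lemma 3 finishes the argument. This covers $d=2$.

Otherwise, we use $\alpha_1\ge1$. It gives $\beta\ge1/(2+D)$, and hence $\beta\min(\alpha,2)\ge\beta_J$. Take an $\eta/R$-net of the matrices $G$ with $\|G\|\le n^{-\beta+\delta}$. For a point $G'$ of the net, the vectors $Y_i=S_J^{(i)}+G'S_{J^c}^{(i)}$ are a sample from a bounded density $q$. Given any $\delta'>0$, Lemma 7 shows that $d_H(q,q_J)\le n^{-\beta_J+\delta'}$ if $\delta$ is small enough.

Lemma 3 therefore applies at every point of the net. The net has $\exp(O(\log^2n))$ points, so with probability tending to one, (13) holds at all of them. For general $G$ and the nearest $G'$, we have $\|y_i-Y_i\|\le\eta$, and the unnormalized densities (8) differ by a factor $1+o(1)$ on $\mathcal P$.

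Consequently, uniformly in the conditioning variables, the conditional marginal likelihood of $\mathcal I$ restricted to $\mathcal P$ is at most $2\exp(-n^{\gamma_J})$ times that of $\mathcal I'$. Integrating over the conditioning variables bounds the posterior probability of the configuration we fixed by $2\exp(-n^{\gamma_J})\,\Pi_n(\mathcal I')\to0$. □

## References

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1** 353–355.

Cardoso, J. F. (1998). Multidimensional independent component analysis. In *Proc. ICASSP '98*.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* **2** 1281–1299.

Chen, A. and Bickel, P. J. (2006). Efficient independent component analysis. *Ann. Statist.* **34** 2825–2855.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* **36** 287–314.

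Filippi, S., Holmes, C. C. and Nieto-Barajas, L. E. (2016). Scalable Bayesian nonparametric measures for exploring pairwise dependence via Dirichlet process mixtures. *Electron. J. Stat.* **10** 3338–3354.

Gelman, A. (2006). Prior distributions for variance parameters in hierarchical models. *Bayesian Anal.* **1** 515–534.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

Ghosal, S., Lember, J. and van der Vaart, A. (2008). Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.* **2** 63–89.

Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

Hairault, A., Robert, C. P. and Rousseau, J. (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

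Kao, Y., Reich, B. J. and Bondell, H. D. (2015). A nonparametric Bayesian test of dependence. arXiv:1501.07198.

Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.* **4** 1225–1257.

Lions, P.-L. and Villani, C. (1995). Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris Sér. I* **321** 1537–1541.

Miller, J. W. and Harrison, M. T. (2013). A simple example of Dirichlet process mixture inconsistency for the number of components. In *Advances in Neural Information Processing Systems 26*.

Samarov, A. and Tsybakov, A. (2004). Nonparametric independent component analysis. *Bernoulli* **10** 565–582.

Samworth, R. J. and Yuan, M. (2012). Independent component analysis via nonparametric maximum likelihood estimation. *Ann. Statist.* **40** 2973–3002.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4** 639–650.

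Shen, W., Ning, J. and Yuan, Y. (2016). Rate-adaptive Bayesian independent component analysis. *Electron. J. Stat.* **10** 3247–3264.

Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* **100** 623–640.

Theis, F. J. (2004). Uniqueness of complex and multidimensional independent component analysis. *Signal Processing* **84** 951–956.

Tokdar, S. T. and Martin, R. (2021). Bayesian test of normality versus a Dirichlet process mixture alternative. *Sankhya B* **83** 66–96.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23** 339–362.
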